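# Linear-algebraic conditional independence inference without densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear-algebraic criterion of Tanaka, Studený, Takemura and Sei proves conditional independence implications for all discrete distributions by multiplying and dividing marginal densities. This note asks whether the implications so obtained need the densities. We first extend them to all Gaussian distributions, singular ones included, and to distributions satisfying a partial absolute continuity condition. We also show that, in the discrete case, the criterion is complete for deciding which sets of conditionally independent observations of two variables make those variables independent. For arbitrary distributions, no non-trivial implication of this kind survives: every family of sets of observations occurs, already for a mixture of four singular Gaussian distributions. In particular, a classical rule on four variables fails. We end with two independent random variables and two functions of them, such that the variables stay independent given either function, while given both they are non-atomic and determine each other.

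**2020 Mathematics Subject Classifications:** 60A10, 62H05, 68T37

**Key Words and Phrases:** Conditional independence inference, Imsets, Singular distributions

## 1. Introduction

This paper concerns the range of validity of *conditional independence* (CI) implications. A CI statement makes sense for arbitrary random variables, whereas many proofs of CI implications compute with densities. For one method of proof, we ask whether the densities are necessary or merely convenient.

The semi-graphoid rules hold for all distributions (Dawid [3], Studený [12]). Discrete distributions obey many further rules. These are known completely for four variables (Matúš [7], Studený [13]), and the general problem is undecidable (Li [6]). One linear-algebraic sufficient condition is the method of imsets (Studený [12], Bouckaert et al. [2]). Another, based on factorization, is due to Tanaka et al. [14]. Our subject is the version of the latter that allows zero probabilities, Theorem 2 of [14]. We call an implication *certified* if that theorem applies to it.

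The basic certified implication that the method of imsets misses is

$$a \perp\!\!\!\perp b \,|\, cd,\quad c \perp\!\!\!\perp d \,|\, a,\quad c \perp\!\!\!\perp d \,|\, b,\quad c \perp\!\!\!\perp d \,|\, \emptyset \quad\Rightarrow\quad c \perp\!\!\!\perp d \,|\, ab ; \tag{1}$$

see Spohn [11], Corollary 2.1 of [12], and formula (21) of [14]. Its usual proof works whenever there is a density with respect to a product measure. When $a$ and $b$ are functions of discrete $c$ and $d$, it says only that two rectangles intersect in a rectangle.

Continuous variables are known to behave differently in other respects. Singular Gaussian vectors, studied on four variables by Šimeček [9], can violate conclusions of the method of imsets (see Remark 1). Spirtes [10] showed that a Jacobian can destroy an independence predicted by a cyclic graph, and Heymann et al. [4] contrast his example with the discrete case. As far as we know, no distribution violating a certified implication has been exhibited.

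We show that (1) is false in general, as part of an exact result. Let variables indexed by a finite set $M$, called observations, be mutually independent given $cd$. Suppose that $c \perp\!\!\!\perp d\,|\,K$ for every $K$ in a family $\mathcal F$ of subsets of $M$. When does $c \perp\!\!\!\perp d\,|\,T$ follow?

* For discrete distributions, it follows exactly when the implication is certified. This happens exactly when the indicator vector of $T$ is an affine combination of those of its subsets in $\mathcal F$. The answer is the same if only $c$ is assumed to take countably many values (Theorem 2).
* For arbitrary distributions, it follows only when $T\in\mathcal F$ (Theorem 3 and Corollary 1).

Section 2 recalls the criterion. Section 3 extends it to Gaussian and partly dominated distributions and proves the completeness result. Section 4 treats arbitrary distributions, using a variant of Spirtes' equations as a building block. Section 5 shows that the premises of (1) even allow $c$ and $d$ to be non-atomic and to determine each other given $ab$. The Conclusions mention what remains open.

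## 2. Preliminaries

The variables are indexed by a finite set $N$. Juxtaposition denotes union, elements are identified with singletons, and $\mathcal P(S)$ is the power set of $S$.

### 2.1. Distributions and conditional independence

We consider random vectors $\xi=(\xi_j)_{j\in N}$ whose components take values in standard Borel spaces. The distribution of $\xi$ is $P$, and that of $\xi_S=(\xi_j)_{j\in S}$ is $P_S$. We call $P$ *discrete* if all the spaces are finite, and *marginally continuous* if $P\ll\prod_{j\in N}P_j$.

For disjoint $A,B,C\subseteq N$, the statement $A \perp\!\!\!\perp B\,|\,C$ means that the conditional distribution of $(\xi_A,\xi_B)$ given $\xi_C$ is almost surely a product measure. All functions are measurable, and equalities of random variables hold almost surely. We use three standard facts.

* **(F1)** If $U$ is a function of $W$, then $U \perp\!\!\!\perp V\,|\,W$.
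* **(F2)** Let $U \perp\!\!\!\perp V\,|\,W$, let $U'$ be a function of $(U,W)$ and let $V'$ be a function of $(V,W)$. Then $U' \perp\!\!\!\perp V'\,|\,W$ and $U \perp\!\!\!\perp V\,|\,(W,U',V')$.
* **(F3)** If the triples $(U_n,V_n,W_n)$, $n\ge1$, are independent and $U_n \perp\!\!\!\perp V_n\,|\,W_n$ for all $n$, then $(U_n)_n \perp\!\!\!\perp (V_n)_n\,|\,(W_n)_n$.

### 2.2. Certified implications

Let $\delta_S$, $S\subseteq N$, be the standard basis of $\mathbb R^{\mathcal P(N)}$, and put

$$\mathsf u^\dagger_{\langle A,B|C\rangle}=\delta_{ABC}-\delta_{AC}-\delta_{BC},\qquad \mathsf u_{\langle A,B|C\rangle}=\mathsf u^\dagger_{\langle A,B|C\rangle}+\delta_C .$$

Consider an implication

$$\{A_i \perp\!\!\!\perp B_i\,|\,C_i\}_{i=1}^I\quad\Rightarrow\quad A \perp\!\!\!\perp B\,|\,C, \tag{2}$$

in which $A$, $B$ and all $A_i$, $B_i$ are non-empty. Write $\mathcal L=\mathcal P(AC)\cup\mathcal P(BC)$.

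**Definition 1.** *The implication (2) is* certified *if there are real numbers $\lambda_i$ and $\zeta_i\ge0$ such that, for every $S\in\mathcal P(N)\setminus\mathcal L$,*

$$\delta_{ABC}(S)+\sum_{i}\lambda_i\,\mathsf u_{\langle A_i,B_i|C_i\rangle}(S)=0, \tag{3}$$

$$\delta_{ABC}(S)-\sum_{i}\zeta_i\,\mathsf u^\dagger_{\langle A_i,B_i|C_i\rangle}(S)\le0. \tag{4}$$

These are conditions (23) and (24) of [14]. Theorem 2 there states that a certified implication holds for all discrete distributions. The following lemma isolates the argument of that theorem, with additional factors $\rho_i$.

**Lemma 1.** *Let (2) be certified, and put $\alpha=\delta_{ABC}+\sum_i\lambda_i\mathsf u_{\langle A_i,B_i|C_i\rangle}$. Let $p_S\ge0$, $S\subseteq N$, and $\rho_i>0$ be numbers such that $p_S=0$ implies $p_{S'}=0$ for all $S'\supseteq S$, and*

$$\rho_i\cdot p_{A_iB_iC_i}\cdot p_{C_i}=p_{A_iC_i}\cdot p_{B_iC_i}\qquad\text{for } i=1,\dots,I. \tag{5}$$

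(a) *If $p_{ABC}=0$, then $p_{AC}=0$ or $p_{BC}=0$.*

(b) *If $p_N>0$, then $p_{ABC}=\prod_i\rho_i^{\lambda_i}\cdot\prod_{S\in\mathcal L}p_S^{\alpha(S)}$.*

*Proof.* (a) Suppose that $p_{ABC}=0$ and $p_{AC}\,p_{BC}>0$. Then $p_S>0$ for all $S\in\mathcal L$. Call $S\notin\mathcal L$ *marked* if $S=ABC$, or if $S\in\{A_iC_i,B_iC_i\}$ for some $i$ with $\zeta_i>0$. For a marked set $S$, (4) gives

$$\sum_{i:\,A_iB_iC_i=S}\zeta_i\ \ge\ \delta_{ABC}(S)+\sum_{i:\,S\in\{A_iC_i,B_iC_i\}}\zeta_i\ >\ 0 .$$

Take a smallest marked set $S$ with $p_S=0$, and an index $i$ with $\zeta_i>0$ and $A_iB_iC_i=S$. By (5), $p$ vanishes at $A_iC_i$ or at $B_iC_i$. That set lies outside $\mathcal L$, so it is marked. It is smaller than $S$, a contradiction.

(b) All $p_S$ are positive, and (5) gives $\prod_{S\subseteq N}p_S^{\alpha(S)}=p_{ABC}\prod_i\rho_i^{-\lambda_i}$. By (3), $\alpha$ vanishes outside $\mathcal L$. ∎

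## 3. The case of a partly dominated or Gaussian distribution

We begin with two classes of distributions for which the criterion remains valid. Both contain distributions that are not marginally continuous.

**Theorem 1.** *A certified implication (2) holds for $P$ in each of the following cases:*

(i) *$P$ is absolutely continuous with respect to $\nu=\prod_{j\in N\setminus BC}P_j\times P_{BC}$;*

(ii) *$P$ is a Gaussian distribution, possibly singular, with finite-dimensional components.*

Condition (i) holds for every marginally continuous $P$. It also holds if the variables outside $BC$ take countably many values, whatever the distribution of $\xi_{BC}$ is.

*Proof.* Assume that $P$ satisfies the premises of (2).

(i) Put $R=N\setminus BC$. Let $\nu_S$ be the marginal of $\nu$ on $S$, and let $p_S=dP_S/d\nu_S$, with $p_S\equiv1$ for $S\subseteq BC$. If $S\subseteq S'$, then $p_{S'}=0$ holds $\nu$-a.e. on $\{p_S=0\}$.

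We claim that $E \perp\!\!\!\perp F\,|\,G$ implies

$$\rho\cdot p_{EFG}\cdot p_G=p_{EG}\cdot p_{FG}\qquad \nu\text{-a.e.} \tag{6}$$

for some positive finite function $\rho$ of $x_{BC}$. Define

$$\tilde\nu(dx_{EFG})=\nu_G(dx_G)\,\nu(dx_E\,|\,x_G)\,\nu(dx_F\,|\,x_G).$$

Under $\nu$, the coordinates in $R$ are independent of one another and of the rest. Hence $\tilde\nu=\prod_{j\in EFG\cap R}P_j\times\tilde\nu_0$, where $\tilde\nu_0$ is a measure on the coordinates in $EFG\setminus R$.

We have $P(dx_E\,|\,x_G)=(p_{EG}/p_G)\,\nu(dx_E\,|\,x_G)$ for $P_G$-almost all $x_G$, and likewise for $F$. The CI statement therefore gives $P_{EFG}=h\,\tilde\nu$, where $h=p_{EG}\,p_{FG}/p_G$ if $p_G>0$ and $h=0$ otherwise. Integrating out the coordinates in $R$ gives $P_{EFG\setminus R}=\rho\,\tilde\nu_0$ for a function $\rho$ of $x_{EFG\setminus R}$. Consequently $\nu_{EFG}=\rho\,\tilde\nu$. Thus $0<\rho<\infty$ and $h=p_{EFG}\,\rho$ hold $\nu$-a.e. After changing $\rho$ on a $\nu$-null set, we obtain (6).

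Lemma 1 now applies at $\nu$-almost every point, with each $\rho_i$ a function of $x_{BC}$. Put

$$q(x_{AC})=\prod_{S\subseteq AC}p_S^{\alpha(S)},\qquad r(x_{BC})=\prod_i\rho_i^{\lambda_i},$$

where $q$ is defined to be $0$ if some $p_S$ with $S\subseteq AC$ vanishes. By part (b), the set $Z=\{p_{ABC}\ne qr\}$ is $P$-null. Since $Z$ depends only on $x_{ABC}$, we have $p_{ABC}=0$ $\nu$-a.e. on $Z$. By part (a) and $p_{BC}\equiv 1$, also $q=0$ $\nu$-a.e. on $Z$. So $\nu(Z)=0$.

As $\nu_{ABC}=\nu_A\times P_{BC}$, the function $qr$ is the conditional density of $\xi_A$ given $\xi_{BC}$ with respect to $\nu_A$. It integrates to one, so it equals $q/\int q\,d\nu_A$. This does not depend on $x_B$, which proves $A \perp\!\!\!\perp B\,|\,C$.

(ii) We may assume that $P$ is centered. Let $V_S$ be the linear space supporting $P_S$. Let $p_S$ be the continuous density of $P_S$ with respect to Lebesgue measure on $V_S$, extended by zero outside $V_S$. For $S\subseteq S'$, the space $V_S$ is the projection of $V_{S'}$, so $p_S=0$ implies $p_{S'}=0$.

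For $x_G\in V_G$, the conditional distribution of $\xi_E$ given $x_G$ is supported by the affine space $\{x_E: p_{EG}(x_E,x_G)>0\}$. Its Lebesgue density there is $p_{EG}/p_G$ times a constant not depending on $x_G$, because a linear projection has constant Jacobian. This version of the conditional distribution is continuous in $x_G$. If $E \perp\!\!\!\perp F\,|\,G$, a comparison of supports and densities therefore shows that the equality in (6) holds at every point, with a constant $\rho>0$.

Hence Lemma 1 applies at every point. Each point of $V_{ABC}$ is the projection of a point of $V_N$. So part (b) gives $p_{ABC}=q(x_{AC})\,r(x_{BC})$ on $V_{ABC}$, where $q$ is positive on $V_{AC}$, $r$ is positive on $V_{BC}$, and both are zero elsewhere. By part (a), the equality also holds outside $V_{ABC}$. Given $x_C\in V_C$, the pair $(\xi_A,\xi_B)$ thus has a product density on a product of two affine spaces. ∎

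**Remark 1.** The method of imsets has no analogue of (ii), as a simple example shows; we claim no novelty for it. One has

$$\mathsf u_{\langle a,b|\emptyset\rangle}+\mathsf u_{\langle c,d|\emptyset\rangle}+\mathsf u_{\langle b,d|ac\rangle}+\mathsf u_{\langle a,c|bd\rangle}=\mathsf u_{\langle a,c|\emptyset\rangle}+\mathsf u_{\langle b,d|\emptyset\rangle}+\mathsf u_{\langle c,d|ab\rangle}+\mathsf u_{\langle a,b|cd\rangle}.$$

By Lemma 4 of [14], the four statements on the left imply $a \perp\!\!\!\perp c\,|\,\emptyset$ for discrete distributions. This fails if $\xi_a,\xi_b$ are independent standard normal variables, $\xi_c=\xi_a+\xi_b$ and $\xi_d=\xi_a-\xi_b$. By Theorem 1, no Gaussian example refutes a certified implication.

### 3.1. Completeness for conditionally independent observations

From now on $N=M\cup\{c,d\}$, where $c,d\notin M$. Let $\mathcal O$ be the set of all statements $E \perp\!\!\!\perp F\,|\,cdG$ with $E,F,G\subseteq M$ disjoint and $E,F\neq\emptyset$. Together they say that the observations $\xi_j$, $j\in M$, are mutually independent given $(\xi_c,\xi_d)$. For $\mathcal F\subseteq\mathcal P(M)$ and $T\subseteq M$, consider

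$$\mathcal O\ \cup\ \{c \perp\!\!\!\perp d\,|\,K\}_{K\in\mathcal F}\quad\Rightarrow\quad c \perp\!\!\!\perp d\,|\,T. \tag{7}$$

Let $\chi_K\in\mathbb R^M$ denote the indicator vector of $K\subseteq M$.

**Theorem 2.** *The following conditions are equivalent:*

(a) *$\chi_T$ lies in the affine hull of $\{\chi_K: K\in\mathcal F,\ K\subseteq T\}$;*

(b) *the implication (7) is certified;*

(c) *(7) holds for every discrete distribution;*

(d) *(7) holds for every distribution in which $\xi_c$ takes countably many values.*

*Proof.* Assume (a). We construct a certificate that uses only statements inside $cdT$. The subsets of $cdT$ outside $\mathcal L$ are the sets $cdK$ with $K\subseteq T$. Write $[K]=\delta_{cdK}$ and disregard the coordinates in $\mathcal L$. Then both $\mathsf u_{\langle c,d|K\rangle}$ and $\mathsf u^\dagger_{\langle c,d|K\rangle}$ become $[K]$, and

$$\mathsf u_{\langle E,F|cdG\rangle}=[EFG]-[EG]-[FG]+[G].$$

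Let $V$ be the span of these last vectors for $EFG\subseteq T$. By induction on $|K|$,

$$[K]-[\emptyset]-\sum_{j\in K}\bigl([j]-[\emptyset]\bigr)\in V\qquad\text{for } K\subseteq T.$$

If $\chi_T=\sum_K\kappa_K\chi_K$ with $\sum_K\kappa_K=1$, as in (a), it follows that $[T]-\sum_K\kappa_K[K]\in V$. This is (3).

By (a), $T$ is the union of a non-empty list of members of $\mathcal F$. Choose a shortest such list $K_1,\dots,K_m$ and put $T_k=K_1\cup\dots\cup K_k$. For $2\le k\le m$, minimality shows that the statement

$$(T_{k-1}\setminus K_k) \perp\!\!\!\perp (K_k\setminus T_{k-1})\ |\ cd\,(T_{k-1}\cap K_k)$$

belongs to $\mathcal O$. Its vector $\mathsf u^\dagger$ is $[T_k]-[T_{k-1}]-[K_k]$. These vectors and $[K_1],\dots,[K_m]$ sum to $[T]$, which gives (4).

This proves (b). It also proves (d), by Theorem 1(i) applied to the marginal on $cdT$. Each of (b) and (d) implies (c).

Finally, suppose that (a) fails. Then there is a function $\omega(K)=\omega_0+\sum_{j\in K}\omega_j$ on $\mathcal P(T)$ that vanishes on $\mathcal F\cap\mathcal P(T)$ but not at $T$. Let $(\xi_c,\xi_d)=(s,t)\in\{0,1\}^2$ have probabilities proportional to $\exp(\omega_0st)$. Given $(s,t)$, generate the observations independently as follows. For $j\in T$, let $\xi_j$ be a blank symbol with probability $\exp(\omega_jst-|\omega_j|)$, and $(s,t)$ otherwise. For $j\in M\setminus T$, let $\xi_j=(s,t)$.

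Any non-blank observation determines $(s,t)$. The event that all observations in $K$ are blank has positive probability exactly when $K\subseteq T$. Given that event, the probabilities of $(s,t)$ are proportional to $\exp(\omega(K)st)$. Hence $c \perp\!\!\!\perp d\,|\,K$ holds if and only if $K\not\subseteq T$ or $\omega(K)=0$. This distribution violates (7), so (c) fails. ∎

**Example 1.** The rule (1) is the instance of (7) given by $\chi_{ab}=\chi_a+\chi_b-\chi_\emptyset$. More generally, let $|M|=n\ge2$, and let $\mathcal F$ consist of $\emptyset$ and all sets of size $n-1$. Then (7) is certified for $T=M$, because

$$\chi_M=\frac1{n-1}\Bigl(\sum_{j\in M}\chi_{M\setminus j}-\chi_\emptyset\Bigr).$$

## 4. The case of an arbitrary distribution

The *log odds ratio* of a positive distribution $\pi$ on $\{0,1\}^2$ is $\log(\pi_{00}\pi_{11}/\pi_{01}\pi_{10})$. It vanishes exactly for product distributions. In the last proof, the log odds ratio given blank observations in $K$ was an affine function of $\chi_K$. Our main result says that, without densities, it can be any function of $K$.

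**Theorem 3.** *For every finite set $M$ and every function $\omega:\mathcal P(M)\to\mathbb R$, there is a random vector $\xi$ over $N=M\cup\{c,d\}$, distributed as a mixture of four singular finite-dimensional Gaussian distributions, with the following properties.*

(a) *Each $\xi_j$, $j\in M$, is a function of $(\xi_c,\xi_d)$. In particular, all statements in $\mathcal O$ hold.*

(b) *The vectors $\xi_c$ and $\xi_d$ have binary coordinates $s$ and $t$, respectively, such that for every $K\subseteq M$ the distribution of $(s,t)$ given $\xi_K$ is almost surely positive with log odds ratio $\omega(K)$.*

(c) *For $K\subseteq M$, the statement $c \perp\!\!\!\perp d\,|\,K$ holds if and only if $\omega(K)=0$.*

(d) *$\xi_c$ is a function of $(s,\xi_M)$, and $\xi_d$ is a function of $(t,\xi_M)$.*

*Proof.* Throughout the proof, $S$ ranges over the non-empty subsets of $M$. The function $U\mapsto\omega(M)-\omega(M\setminus U)$ vanishes at $\emptyset$. By Möbius inversion, it equals $\sum_{S\subseteq U}\theta_S$ for some real numbers $\theta_S$. Subtracting its value at $M\setminus K$ from its value at $M$ gives

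$$\omega(K)=\omega(\emptyset)+\sum_{S:\,S\cap K\ne\emptyset}\theta_S . \tag{8}$$

Put $\gamma_S=1-\exp(\theta_S)$. Let $(s,t)\in\{0,1\}^2$ have probabilities proportional to $\exp(\omega(\emptyset)st)$. Let all $x_S$ and $y_S$ be standard normal, independent of one another and of $(s,t)$. Define $w_S=(u_S,v_S)$ by

$$x_S=u_S-s\,v_S,\qquad y_S=v_S-\gamma_S\,t\,u_S . \tag{9}$$

For fixed $(s,t)$, this is a linear system with determinant

$$1-\gamma_S\,st=\exp(\theta_S\,st)>0, \tag{10}$$

so it has a unique solution. Set

$$\xi_c=\bigl(s,(x_S)_S\bigr),\qquad \xi_d=\bigl(t,(y_S)_S\bigr),\qquad \xi_j=(w_S)_{S\ni j}\quad\text{for } j\in M.$$

Given $(s,t)$, the vector $\xi$ is an affine image of a Gaussian vector. So its distribution is a mixture of the stated kind. Properties (a) and (d) follow from (9) and (F1).

Fix $K\subseteq M$. The vector $\xi_K$ lists, possibly with repetitions, the entries of $w=(w_S)_{S\cap K\ne\emptyset}$. Let $x'$ and $y'$ collect the $x_S$ and $y_S$ with $S\cap K=\emptyset$. For each fixed $(s,t)$, change variables from $(x_S,y_S)$ to $w_S$ for all $S$ that meet $K$. Write $\varphi$ for the standard normal density in any dimension. By (8) and (10), the density of $(s,t,w,x',y')$ with respect to counting and Lebesgue measure is proportional to

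$$\exp\bigl(\omega(K)\,st\bigr)\cdot\underbrace{\varphi(x')\prod_{S\cap K\ne\emptyset}\varphi(u_S-s\,v_S)}_{\text{function of }(s,x',w)}\ \cdot\ \underbrace{\varphi(y')\prod_{S\cap K\ne\emptyset}\varphi(v_S-\gamma_S\,t\,u_S)}_{\text{function of }(t,y',w)} . \tag{11}$$

Integrate out $x'$ and $y'$. The two remaining products are positive and cancel in the odds ratio, which proves (b).

If $\omega(K)\ne0$, then (b) excludes $c \perp\!\!\!\perp d\,|\,K$. If $\omega(K)=0$, then (11) gives $(s,x') \perp\!\!\!\perp (t,y')\,|\,w$. By (9), $\xi_c$ is a function of $(s,x',w)$ and $\xi_d$ is a function of $(t,y',w)$. So $c \perp\!\!\!\perp d\,|\,K$ holds by (F2), which proves (c). ∎

**Corollary 1.** *The implication (7) holds for all distributions if and only if $T\in\mathcal F$. If $T\notin\mathcal F$, it fails for a mixture of four singular Gaussian distributions in which the observations are functions of $(\xi_c,\xi_d)$.*

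*Proof.* Apply Theorem 3 with $\omega=0$ on $\mathcal F$ and $\omega=1$ elsewhere. ∎

By Theorems 1 and 2, a counterexample to a certified instance of (7) cannot be Gaussian or marginally continuous. Neither $\xi_c$ nor, by symmetry, $\xi_d$ can take only countably many values.

### 4.1. Some examples

**Example 2.** Here is the counterexample to (1) written out. Let $s,t$ be fair bits and let $x_k,y_k$, $k=0,1,2$, be standard normal, all independent. Define $u_k,v_k$ by

$$x_k=u_k-s\,v_k\quad(k=0,1,2),\qquad y_0=v_0-\tfrac12\,t\,u_0,\qquad y_k=v_k+t\,u_k\quad(k=1,2),$$

and put

$$\xi_c=(s,x_0,x_1,x_2),\quad \xi_d=(t,y_0,y_1,y_2),\quad \xi_a=(u_0,v_0,u_1,v_1),\quad \xi_b=(u_0,v_0,u_2,v_2).$$

The three determinants are $2^{-st}$, $2^{st}$ and $2^{st}$. Given $\xi_a$ alone or $\xi_b$ alone, the two relevant determinants cancel. Given both, the factor $2^{st}$ remains, and $(s,t)$ has odds ratio $2$.

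The six-variable implication (31) of [14] becomes (1), up to renaming, when its variables $a$ and $b$ are constant. So it also fails for general distributions.

**Example 3.** There is also a geometric counterexample to (1). Let $\xi_c,\xi_d$ be independent standard normal points in the plane, and let $\ell$ be the oriented line from $\xi_c$ to $\xi_d$. Describe $\ell$ by its direction $\vartheta$ and its signed distance $h$ from the origin. Let $z_c<z_d$ be the coordinates of the two points along $\ell$, measured from the point of $\ell$ nearest to the origin. Given all this, choose $z_a$ and $z_b$ independently and uniformly in $(z_c,z_d)$. Put $\xi_a=(\ell,z_a)$ and $\xi_b=(\ell,z_b)$.

Clearly $c \perp\!\!\!\perp d\,|\,\emptyset$ and $a \perp\!\!\!\perp b\,|\,cd$. The change of variables from $(\xi_c,\xi_d)$ to $(\vartheta,h,z_c,z_d)$ contributes the classical Blaschke–Petkantschin factor $z_d-z_c$. Each observed uniform point contributes its reciprocal. The conditional density of $(z_c,z_d)$ is therefore proportional to

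$$\varphi(z_c)\varphi(z_d)\quad\text{on } z_c<z_a<z_d,\qquad\text{given }\xi_a,$$

$$\frac{\varphi(z_c)\varphi(z_d)}{z_d-z_c}\quad\text{on } z_c<\min(z_a,z_b),\ z_d>\max(z_a,z_b),\qquad\text{given }(\xi_a,\xi_b).$$

The first is a product density, as is its counterpart for $\xi_b$. The second is not.

### 4.2. Relation to earlier examples

A single system (9) is the feedback model of Spirtes [10, §4], with binary inputs and an adjustable coefficient. The observation that its Jacobian creates a conditional dependence is his. Theorem 3 needs two further observations. Several such Jacobians can cancel exactly, and a system shared by several observations contributes its Jacobian only once. This produces the functions $K\mapsto\mathbf 1[S\cap K\neq\emptyset]$ in (8), which together with the constants span all functions of $K$.

The rule (1) also follows, for discrete distributions, from the conditional information inequality of Zhang and Yeung [15]. That inequality can be written as

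$$I(c;d)=I(c;d\,|\,a)=0\quad\Rightarrow\quad I(c;d\,|\,ab)\le I(c;d\,|\,b)+I(a;b\,|\,cd).$$

Kaced and Romashchenko [5] showed that it fails for limits of entropy vectors. Their construction, over finite fields, also involves two points and a line through them, as Example 3 does. Example 2 shows that the displayed form fails for an actual distribution, with every term finite.

## 5. An example of complete dependence

For discrete distributions, Lemma 1(a), which uses only condition (4), shows that under the premises of (1) the support of $(\xi_c,\xi_d)$ given $(\xi_a,\xi_b)$ is a rectangle. This is still true in Examples 2 and 3. One might hope that, in general, the conditional distribution is at least absolutely continuous with respect to the product of its marginals. We show that this fails too.

**Theorem 4.** *Let $2\le|M|<\infty$. There is a random vector $\xi$ over $N=M\cup\{c,d\}$, with values in standard Borel spaces, such that*

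(a) *each $\xi_j$, $j\in M$, is a function of $(\xi_c,\xi_d)$;*

(b) *$c \perp\!\!\!\perp d\,|\,K$ holds for every proper subset $K$ of $M$, including $\emptyset$;*

(c) *$\xi_c$ is a function of $(\xi_d,\xi_M)$, and $\xi_d$ is a function of $(\xi_c,\xi_M)$;*

(d) *the conditional distribution of $\xi_c$ given $\xi_M$ is almost surely non-atomic.*

Thus, given $\xi_M$, the pair $(\xi_c,\xi_d)$ lies on a graph that is null for the product of its conditional marginals. The proof amplifies the dependence of Theorem 3 by disclosing parities. This idea comes from secret key agreement by public discussion (Maurer [8], Ahlswede and Csiszár [1]). We need exact agreement, and we give a direct argument. Entropies are measured in bits.

*Proof.* **Step 1: independent copies.** Let $\eta$ be the vector of Theorem 3 for $\omega(M)=1$ and $\omega(K)=0$, $K\ne M$. Put $\sigma=(-1)^s$, $\tau=(-1)^t$ and $W=\eta_M$, and define

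$$g=\mathbb E[\sigma\,|\,W],\qquad h=\mathbb E[\sigma\,|\,\tau,W],\qquad \beta_0=\mathbb E g^2,\qquad \beta_1=\mathbb E h^2 .$$

The signs $\sigma$ and $\tau$ are dependent given $W$, so $\beta_1-\beta_0=\mathbb E(h-g)^2>0$. Thus $0\le\beta_0<\beta_1\le1$. By Theorem 3(b), the number $\varepsilon=\frac12H(\sigma\,|\,W)$ is positive.

Take independent copies $\eta^n$, $n\ge1$, with associated variables $\sigma_n,\tau_n,W_n,g_n,h_n$. Put $\xi_c=(\eta^n_c)_n$, $\xi_d=(\eta^n_d)_n$ and $\mathbf W=(W_n)_n$.

**Step 2: the parities.** Fix a sequence of *targets* $z_r\in\{\sigma_n,\tau_n:n\le r\}$, $r\ge1$, in which every $\sigma_n$ and every $\tau_n$ occurs infinitely often. We describe round $r$ when $z_r$ is one of the $\sigma_n$. In the other rounds, the roles of $\sigma$ and $\tau$ are exchanged throughout, including in the definitions of $g,h,\beta_0,\beta_1$.

Choose positive integers $\ell_r$ and $m_r$ with

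$$m_r\,\beta_1^{\ell_r}\ge r,\qquad m_r\,\beta_0^{\ell_r}\le\varepsilon\,2^{-r}. \tag{12}$$

This is possible because $m=\lceil r\beta_1^{-\ell}\rceil$ satisfies $m\beta_0^\ell\le 2r(\beta_0/\beta_1)^\ell$, which tends to $0$ as $\ell\to\infty$.

Cut $\{2,3,\dots\}$ into consecutive blocks $J_1,J_2,\dots$. Round $1$ receives the first $m_1$ blocks, each of length $\ell_1$. Round $2$ receives the next $m_2$ blocks, each of length $\ell_2$, and so on. All indices in the blocks of round $r$ exceed $r$. For a block $J_k$ of round $r$, put

$$\mu_k=z_r\prod_{n\in J_k}\sigma_n .$$

Let $\mu=(\mu_k)_k$, and set $\xi_j=\bigl((\eta^n_j)_n,\mu\bigr)$ for $j\in M$. Then $\xi_M$ carries the same information as $(\mathbf W,\mu)$.

Property (a) is clear. For $K\ne M$, (F3) gives $\xi_c \perp\!\!\!\perp \xi_d\,|\,(\eta^n_K)_n$. Each $\mu_k$ is a function of $\xi_c$ alone or of $\xi_d$ alone, so (F2) gives (b).

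**Step 3: proof of (c).** For a round $r$ whose target is one of the $\sigma_n$, put

$$Y_r=\frac1{m_r\beta_1^{\ell_r}}\sum_k\mu_k\prod_{n\in J_k}h_n=\frac{z_r}{m_r\beta_1^{\ell_r}}\sum_k\prod_{n\in J_k}\sigma_nh_n,$$

where $k$ runs over the blocks of that round. The first expression shows that $Y_r$ is a function of $(\xi_d,\xi_M)$.

We have $\mathbb E[\sigma h]=\mathbb E[(\sigma h)^2]=\beta_1$. So the $m_r$ products in the second expression are independent, each with mean and second moment $\beta_1^{\ell_r}$. By (12),

$$\mathbb E(Y_r-z_r)^2\le\frac1{m_r\beta_1^{\ell_r}}\le\frac1r .$$

Each $\sigma_n$ is a target infinitely often. It is therefore an $L^2$-limit of functions of $(\xi_d,\xi_M)$, and so is itself such a function. By Theorem 3(d), $\xi_c$ is a function of $(\xi_d,\xi_M)$. The other half of (c) is symmetric.

**Step 4: $\xi_M$ does not determine $\sigma_1$.** Let $J_k$ belong to round $r$. Let $\mathcal G_k$ be the σ-field generated by $\mathbf W$ and all $\eta^n$ with $n<\min J_k$. The variables $\sigma_1$, $z_r$ and $\mu_1,\dots,\mu_{k-1}$ are $\mathcal G_k$-measurable, and

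$$\mathbb E[\mu_k\,|\,\mathcal G_k]=z_r\prod_{n\in J_k}g_n .$$

A random sign with mean $y$ has entropy

$$1-\frac1{\ln 2}\sum_{i\ge1}\frac{y^{2i}}{2i(2i-1)}\ \ge\ 1-y^2 .$$

Hence $H(\mu_k\,|\,\mathcal G_k)\ge1-\beta_0^{\ell_r}$, and

$$I(\sigma_1;\mu_k\,|\,\mathbf W,\mu_1,\dots,\mu_{k-1})\le1-H(\mu_k\,|\,\mathcal G_k)\le\beta_0^{\ell_r}.$$

By (12), these bounds, summed over all blocks, are at most $\varepsilon$. The chain rule gives

$$H(\sigma_1\,|\,\mathbf W,\mu_1,\dots,\mu_k)\ge H(\sigma_1\,|\,\mathbf W)-\varepsilon=\varepsilon\qquad\text{for all }k.$$

By martingale convergence, $H(\sigma_1\,|\,\xi_M)\ge\varepsilon$. In particular, $\pi=\max_{y=\pm1}\Pr(\sigma_1=y\,|\,\xi_M)$ satisfies $\mathbb E\pi<1$.

**Step 5: proof of (d).** Take countably many independent copies of the vector just constructed, and replace each component by the sequence of its copies. Properties (a) and (c) persist, and so does (b), by (F3). The conditional distribution of the new $\xi_c$ given the new $\xi_M$ is the product of the conditional distributions of the copies. The mass of any of its atoms is at most the product of the independent copies of $\pi$. Since $0\le\pi\le1$ and $\mathbb E\pi<1$, this product is almost surely zero. ∎

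## Conclusions

Certified implications hold for Gaussian distributions and under partial absolute continuity, but they are not laws of conditional independence in general. For the implications (7), the gap is determined exactly. The criterion of [14] is complete when one of the two observed variables takes countably many values, and only tautologies remain when no assumption is made. Both halves of the criterion are affected. Theorem 3 defeats the product formula obtained from (3), and Theorem 4 defeats the conclusion about supports obtained from (4).

We have not classified all certified implications. Those with further kinds of premises, such as $a \perp\!\!\!\perp d\,|\,cK$, include semi-graphoid consequences, which are always valid. We do not know which of the others hold for all distributions. Moreover, in all our counterexamples to (1), the observations $\xi_a$ and $\xi_b$ share a non-atomic component. We do not know whether (1) holds under the sole additional assumption $P_{ab}\ll P_a\times P_b$.

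## References

[1] Rudolf Ahlswede and Imre Csiszár. Common randomness in information theory and cryptography. I. Secret sharing. *IEEE Transactions on Information Theory*, 39:1121–1132, 1993.

[2] Remco Bouckaert, Raymond Hemmecke, Silvia Lindner, and Milan Studený. Efficient algorithms for conditional independence inference. *Journal of Machine Learning Research*, 11:3453–3479, 2010.

[3] A. Philip Dawid. Conditional independence for statistical operations. *The Annals of Statistics*, 8:598–617, 1980.

[4] Benjamin Heymann, Michel De Lara, and Jean-Philippe Chancelier. Causal inference theory with information dependency models. arXiv:2108.03099, 2021.

[5] Tarik Kaced and Andrei Romashchenko. Conditional information inequalities for entropic and almost entropic points. *IEEE Transactions on Information Theory*, 59:7149–7167, 2013.

[6] Cheuk Ting Li. Undecidability of network coding, conditional information inequalities, and conditional independence implication. *IEEE Transactions on Information Theory*, 69:3493–3510, 2023.

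[7] František Matúš. Conditional independences among four random variables III: Final conclusion. *Combinatorics, Probability and Computing*, 8:269–276, 1999.

[8] Ueli M. Maurer. Secret key agreement by public discussion from common information. *IEEE Transactions on Information Theory*, 39:733–742, 1993.

[9] Petr Šimeček. Gaussian representation of independence models over four random variables. In *Proceedings of COMPSTAT*, 2006.

[10] Peter Spirtes. Directed cyclic graphical representations of feedback models. In *Proceedings of the Eleventh Conference on Uncertainty in Artificial Intelligence*, pages 491–498, 1995.

[11] Wolfgang Spohn. On the properties of conditional independence. In Paul Humphreys, editor, *Patrick Suppes, Scientific Philosopher, Volume 1*, pages 173–196. Kluwer, 1994.

[12] Milan Studený. *Probabilistic Conditional Independence Structures.* Springer-Verlag, London, 2005.

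[13] Milan Studený. Conditional independence structures over four discrete random variables revisited: conditional Ingleton inequalities. *IEEE Transactions on Information Theory*, 67:7030–7049, 2021.

[14] Kentaro Tanaka, Milan Studený, Akimichi Takemura, and Tomonari Sei. A linear-algebraic tool for conditional independence inference. *Journal of Algebraic Statistics*, 6:150–167, 2015.

[15] Zhen Zhang and Raymond W. Yeung. A non-Shannon-type conditional inequality of information quantities. *IEEE Transactions on Information Theory*, 43:1982–1986, 1997.
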